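# The Limits of Extended Dominance in Random Linear Programs with Few Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program with n variables and a fixed number m ≥ 2 of constraints, whose objective and constraint rows are in independent uniformly random orders, has Θ((ln n)^m) undominated columns on average. Blair suggested also deleting columns dominated by a non-negative multiple of another column. We show that, for the worst distribution in his model, the expected number of columns left is (ln n)^m / 2^{Θ(log\* n)}. The same holds if every redundant column is deleted.

## 1. Introduction

Smale [1] proved that, with m fixed, the self-dual simplex algorithm solves a random linear program in a polylogarithmic expected number of pivots. Blair [2] showed that such a bound needs only two facts: few columns are undominated, and the algorithm uses no others. He closed with two suggestions for doing better. One is to let a non-negative multiple of a column do the dominating. The other is to repeat the dominance test in later tableaux.

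The expected number of undominated columns has order $(\ln n)^m$ [3,4], and Devroye [5] bounded the higher moments. Scaling removes one degree of freedom from each column, so one might expect the first suggestion to save a factor $\ln n$. For $m=1$ it does.

We show that for every $m\ge2$ the saving that can be guaranteed is $2^{\Theta(\log^*n)}$, where $\log^*n$ is the number of times $\log_2$ must be applied to n to reach a value at most 1. We construct distributions with independent entries for which the two suggestions together save no more than this. We also prove that scaling alone saves this much for every distribution in Blair's model. We know of no earlier upper bound in this model beyond the one inherited from ordinary dominance.

Pivot bounds independent of n are known under spherical symmetry [6] and sign invariance [7], but Blair's model assumes neither. General estimates for random convex hulls [8,9] are expressed through the wet part of the particular measure, whereas our question concerns the worst case over a class of measures. Our theorems also give the worst-case number of extreme rays of a cone spanned by vectors with independent coordinates, and they answer a question of Fill and Sun [10] on maxima under positive dependence.

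## 2. Statement of the Problem

The programs under study are

$$\max\ cx,\qquad Ax\ge b,\qquad x\ge0,\tag{2.1}$$

where A is m by n and $b\le0$. Put $d=m+1$ and $L=\ln n$. Let $A'$ have c as row 0 and A as rows $1,\dots,m$, and call its columns $a^1,\dots,a^n$. Blair's assumption is:

> Almost surely no row of $A'$ contains a tie, and the d row orderings are independent uniformly random permutations. (2.2)

Nothing else is assumed about the entries. Their values may even be chosen after the orderings are known.

Column $a^j$ is

- *dominated* if $a^j\le a^k$ for some $k\ne j$;
- *scale-dominated by* $a^k$ if $a^j\le ta^k$ for some $t\ge0$;
- *redundant* if $a^j\le\sum_{k\ne j}t_ka^k$ for some $t_k\ge0$.

Let U be the number of undominated columns and I the number of irredundant ones. Scale dominance is a preorder. Let S be the number of its maximal equivalence classes. This is the number of columns left when columns scale-dominated by others are deleted one at a time. Each irredundant column is a maximal class by itself, and each maximal class contains an undominated column. Hence

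$$I\le S\le U.\tag{2.3}$$

Testing in later tableaux never deletes an irredundant column. Give the surplus variables the columns $-e_1,\dots,-e_m$. Suppose that at a basis B the nonbasic column j is scale-dominated by the nonbasic column k. The reduced costs and tableau entries then satisfy $\bar c_j\le t\bar c_k$ and $\bar a_{lj}\ge t\bar a_{lk}$ for $l\in B$. The identity

$$a^j=ta^k+\sum_{l\in B}(\bar a_{lj}-t\bar a_{lk})a^l+(\bar c_j-t\bar c_k)e_0$$

shows that $a^j$ is redundant. So any combination of Blair's two suggestions leaves at least I columns.

The problem is to determine how large $\mathbb EI$ and $\mathbb ES$ can be under (2.2). Throughout, $\|\cdot\|$ is the maximum norm, and constants depend only on m unless stated otherwise.

## 3. Idea of the Proof

Consider the program

$$\begin{aligned}\max\quad&2x_1+x_2+x_3+3x_4\\&-4x_1-x_2-4x_3-7x_4\ge b_1\\&-4x_1-4x_2-x_3-8x_4\ge b_2,\qquad x\ge0.\end{aligned}\tag{3.1}$$

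No column is dominated, but the fourth is at most 3/2 times the first. The other three are irredundant, because they lie on different rays of the curved convex surface $a_0=\frac12\sqrt{a_1a_2}$.

To put many random columns on such a surface, we round the logarithms of their ranks to a grid. A mesh of order $\ln L$ is coarse enough for the best columns to lie in one layer of the grid, and we map that layer onto the surface. Each cell of the layer contains the same problem with $\ln L$ in place of L. There are about $\log^*n$ rounds, and each loses a constant factor.

**Theorem 3.1:** Fix $m\ge2$. There is $\delta>0$ such that, for every sufficiently large n, there are densities for the d rows with the following property. If the entries of $A'$ are drawn independently from the densities of their rows, then $c>0$, $A<0$, and

$$\mathbb EI\ge\delta\,(\ln n)^m\,(2^mm!)^{-\log^*n}.\tag{3.2}$$

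There is also a single choice of densities for which (3.2) holds for infinitely many n.

These repeated losses cannot be avoided. We will show that, for any distribution, scaling eliminates a fixed fraction of the candidate positions between any scale r and a scale triply exponential in r.

**Theorem 3.2:** Fix $m\ge2$. There are $C,\delta>0$ such that, for all sufficiently large n and every distribution satisfying (2.2),

$$\mathbb ES\le C(\ln n)^m\,2^{-\delta\log^*n}.\tag{3.3}$$

Theorem 3.1 is proved in section 4, and Theorem 3.2 in sections 5 and 6. We first draw the consequences. Blair bounds pivots by counting bases: once S columns remain, a non-cycling simplex algorithm makes at most $\binom{S+m}m$ pivots.

**Corollary 3.3:** Fix $m\ge2$. The supremum of $\mathbb E\binom{S+m}m$ over distributions satisfying (2.2) is $(\ln n)^{m^2}/2^{\Theta(\log^*n)}$. The same is true with I in place of S.

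**Proof:** The lower bound follows from (3.2) and Jensen's inequality. For the upper bound, $\mathbb ES^m\le(\mathbb ES)^{1/2}(\mathbb EU^{2m-1})^{1/2}$, and $\mathbb EU^p=O(L^{mp})$ for fixed p by [5] or Lemma 6.2 below. QED

**Corollary 3.4:** Fix $m\ge2$. Take n independent copies of $(X_0,\dots,X_m)$, where the $X_i$ are independent with continuous distribution functions. The supremum over these distributions of each of the following is $(\ln n)^m/2^{\Theta(\log^*n)}$:

(a) the expected number of extreme rays of the cone spanned by the copies;

(b) for positive $X_i$, the expected number of maxima among the n vectors $(X_0X_1,\dots,X_0X_m)$.

**Proof:** (a) An irredundant column in Theorem 3.1 spans an extreme ray, and different ones span different rays. For the upper bound we reflect coordinates, as in [3]. An extreme ray through a column $a^j$ is exposed by some y with $y\cdot a^j=0$ and $y\cdot a^k<0$ for all columns off the ray. Since $a^j$ almost surely has no zero entry, we may perturb y to have none. Negate the rows with $y_i<0$, so that $y>0$. Then $a^j\le ta^k$ forces $a^j=ta^k$, so the columns on the ray form a maximal class. Now apply (3.3) to each of the $2^d$ reflections.

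(b) The number of maxima is almost surely S for the columns $(X_0,-1/X_1,\dots,-1/X_m)$. QED

With m independent coordinates the expected number of maxima has order $(\ln n)^{m-1}$. By (b), multiplying them by a common random factor can raise it by almost a factor $\ln n$. Fill and Sun [10, Remark 4.4 and section 4.3] note that such vectors are positively associated. They leave open whether positive association implies their property PRPD, which entails having no more maxima on average than independent coordinates. Part (b) shows that it does not.

## 4. A Random Matrix with Many Irredundant Columns

We use digit expansions without carries, a device familiar from Behrend's construction [11].

**Definition 4.1:** A *ladder* is an infinite sequence with $8d\le\Delta_0<24d$ and $\Delta_t=B_t\Delta_{t-1}$, where $B_t$ is a power of 3 and

$$3\le B_t\le\exp\big(\Delta_{t-1}/(4d)\big).\tag{4.1}$$

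Given a ladder, each real $s\ge0$ has a unique expansion

$$s=\rho(s)+\sum_{t\ge1}z_t(s)\Delta_{t-1},\qquad0\le\rho(s)<\Delta_0,\quad z_t(s)\in\{0,\dots,B_t-1\}.$$

We apply $z_t$ to vectors coordinatewise.

Fix positive $\lambda_1,\dots,\lambda_m$ with sum 1 and $\lambda_1$ irrational. This is possible because $m\ge2$. For $w\in\mathbb R^d$ let

$$\psi(w)=\max_{1\le i\le m}(-w_0-w_i/\lambda_i).$$

If w is a non-zero integer vector with $\sum w_i\le0$, then $\psi(w)>0$. Indeed, the λ-weighted mean of the m terms is $-\sum w_i\ge0$, so otherwise all the terms vanish. Then $w_1=-\lambda_1w_0$ forces $w_0=0$, and hence $w=0$.

Choose weights $E_1,E_2,\dots$ in turn. Put $H_t=\Delta_0+\sum_{r<t}E_rB_r$. As ψ is Lipschitz and positively homogeneous, we can take $E_t\ge H_t$ so large that

$$\psi(E_tw+v)>\ln m\tag{4.2}$$

whenever $\|v\|\le H_t$ and w is a non-zero integer vector with $\|w\|<B_t$ and $\sum w_i\le0$. The function

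$$\varphi(s)=\rho(s)+\sum_tE_tz_t(s)$$

is strictly increasing and is piecewise a translation. For $s\in[0,\infty)^d$ define

$$f(s)=\big(e^{\varphi(s_0)},\,-e^{-\varphi(s_1)/\lambda_1},\dots,-e^{-\varphi(s_m)/\lambda_m}\big).$$

Our columns are $a^j=f(s^j)$, where all coordinates of $s^1,\dots,s^n$ are independent standard exponential variables. The entries are independent, and those in each row have a common density, so (2.2) holds.

**Definition 4.2:** Fix $T\ge1$. A point $s\in[0,\Delta_T)^d$ is *balanced* if $\sum_iz_t(s_i)=(B_t-1)/2$ for $1\le t\le T$. A point $s'$ *threatens* s if one of the following holds:

(i) $s'\notin[0,\Delta_T)^d$;

(ii) $z_t(s')=z_t(s)$ for all t;

(iii) at the largest t with $z_t(s')\ne z_t(s)$, the vector $z_t(s')$ has the larger coordinate sum.

**Lemma 4.3:** If $s^j$ is balanced and no other $s^k$ threatens it, then $a^j$ is irredundant.

**Proof:** Let $k\ne j$, and let t be the largest index at which the digits of $s^k$ and $s^j$ differ. Then $\varphi(s^k)-\varphi(s^j)=E_tw+v$ with w and v as in (4.2). So for some $i\ge1$,

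$$|a_i^k|/|a_i^j|>m\,a_0^k/a_0^j.$$

Put $y_0=1/a_0^j$, and $y_i=1/(m|a_i^j|)$ for $i\ge1$. Then $y>0$, $y\cdot a^j=0$, and $y\cdot a^k<0$ for all $k\ne j$. An inequality $a^j\le\sum_{k\ne j}t_ka^k$ would force every $t_k$ to vanish, contradicting $a_0^j>0$. QED

**Lemma 4.4:** There is $\delta>0$ such that, if n is large and $|L-\Delta_T/2|\le1$, then $\mathbb EI\ge\delta L^m(2^mm!)^{-T}$.

**Proof:** For a balanced point, the digits in places $t,\dots,T$ contribute

$$\sum_{r=t}^T\tfrac12(B_r-1)\Delta_{r-1}=\tfrac12(\Delta_T-\Delta_{t-1})\tag{4.3}$$

to the coordinate sum. Thus the balanced points form cubes of side $\Delta_0$, each of probability

$$(1-e^{-\Delta_0})^de^{-(\Delta_T-\Delta_0)/2}=\Theta(1/n).$$

The number of these cubes is

$$\prod_{t=1}^T\binom{(B_t-1)/2+m}{m}\ge\prod_{t=1}^T\frac{B_t^m}{2^mm!}=\frac{(\Delta_T/\Delta_0)^m}{(2^mm!)^T}.$$

Fix a balanced s, and let $s'$ be random. Threat (i) has probability at most $de^{-\Delta_T}$, and threat (ii) has probability $O(1/n)$. A threat of type (iii) at place $t\le T$ puts $s'$ in one of at most $B_t^d$ cubes. By (4.3), the lowest corner of each has coordinate sum at least $(\Delta_T+\Delta_{t-1})/2$. By (4.1), their total probability is at most $e^{-\Delta_T/2}e^{-\Delta_{t-1}/4}$.

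Since $\Delta_t\ge3^t\Delta_0$, all these probabilities sum to $O(1/n)$. So with probability bounded below, none of $n-1$ independent points threatens s. Lemma 4.3 and linearity of expectation finish the proof. QED

**Proof of Theorem 3.1:** Given n, choose $\Delta_0$ so that $2L/\Delta_0$ is a power of 3. Take each $B_t$ as large as (4.1) allows, except that the first step reaching or passing $2L$ is shortened to give $\Delta_T=2L$. In an unshortened step, the numbers $v_t=\Delta_t/(4d)\ge2$ satisfy

$$v_t\ge v_{t-1}e^{v_{t-1}}/3\ge2^{v_{t-1}}.$$

So $T\le\log^*n+1$, and Lemma 4.4 gives (3.2). For the last assertion, fix one ladder with no shortened step and take $n=\lceil e^{\Delta_T/2}\rceil$ for each large T. QED

## 5. The Effect of Scaling in Logarithmic Coordinates

This section does not involve the random matrix. Let u be uniform on

$$W=\{u\in[-1,1]^d:\textstyle\sum u_i=0\}.$$

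The $u_i$ have a common density, proportional on $[-1,1]$ to that of a sum of $d-1$ uniform variables. It is bounded below there and has bounded variation. Since $d\ge3$, each pair $(u_i,u_j)$ has a bounded density. So there is $\beta\ge1$ with

$$\mathbb P(u_i\in E,\ u_j\in E')\le\beta\,\mathbb P(u_i\in E)\,\mathbb P(u_j\in E')\qquad(i\ne j).\tag{5.1}$$

The first lemma uses a compactness argument that is standard for additive regression models (see [12]).

**Lemma 5.1:** There is $\gamma>0$ such that, for all bounded measurable $F_0,\dots,F_m$,

$$\operatorname{Var}\sum_iF_i(u_i)\ge\gamma\min_\kappa\sum_i\operatorname{Var}\big(F_i(u_i)-\kappa u_i\big).$$

**Proof:** Let Γ send a d-tuple of mean-zero $L^2$ functions to $\sum F_i(u_i)$. The diagonal blocks of $\Gamma^*\Gamma$ are identities. By (5.1) the other blocks have bounded kernels, so they are compact. Therefore Γ is bounded below on the orthogonal complement of its null space.

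Suppose $\sum F_i(u_i)=0$ on W. For distinct $i,j,k$, differentiate in the sense of distributions along $e_i-e_j$ and $e_i-e_k$. This gives $F_i''=0$. So $F_i(u_i)=\kappa_iu_i$, and the $\kappa_i$ must be equal. The null space therefore consists of the tuples $(\kappa u_i)_i$. QED

Call F and G *η-close* if, for every real κ and every interval J,

$$\big|\mathbb P(F(u_0)-\kappa u_0\in J)-\mathbb P(G(u_0)-\kappa u_0\in J)\big|\le\eta.$$

**Lemma 5.2:** For each $\alpha\in(0,1)$ there are $\eta,C_1>0$, depending only on α and m, with the following property. Let $F_i$ and $G_i$ be bounded, measurable and η-close for each i. Put $X=\sum F_i(u_i)$ and $Y=\sum G_i(u_i)$, and let $R>0$. Then for $Z=X$ or for $Z=-Y$,

$$\mathbb P(Z\le-R)\ge\eta/2\quad\text{or}\quad\mathbb P(Z\le C_1R)\ge1-\alpha.\tag{5.2}$$

**Proof:** Put $\omega=\alpha/(4d\beta)$. There is $\nu\in(0,1)$ such that every mean-zero V with $|V|\le6d^2$ and $\operatorname{Var}V\ge\gamma\omega/8$ satisfies

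$$\mathbb P(V\le-\nu)\ge\nu,\qquad\mathbb P(V\ge\nu)\ge\nu.\tag{5.3}$$

This holds because $\mathbb EV^+=\mathbb EV^-\ge\operatorname{Var}V/(12d^2)$. Set $\eta=\omega\nu/(20d)$, $C_1=2d/\nu$ and $w_0=2R/\nu$.

Call w *admissible* if there are $\kappa,\theta_0,\dots,\theta_m$ such that each $\xi_i=F_i(u_i)-\kappa u_i-\theta_i$ satisfies $\mathbb P(|\xi_i|>w)\le\omega$. Let w be the least admissible number among $w_0,2w_0,4w_0,\dots$, and fix the corresponding κ and $\theta_i$. Put $\zeta_i=G_i(u_i)-\kappa u_i-\theta_i$ and $\theta=\sum\theta_i$. Since $\sum u_i=0$,

$$X=\theta+\sum\xi_i,\qquad Y=\theta+\sum\zeta_i.$$

By closeness, $\mathbb P(|\zeta_i|>w)\le2\omega$. So each of X and Y is within $dw$ of θ with probability at least $1-\alpha/2\ge1/2$.

If $w=w_0$, the second alternative of (5.2) holds, with $Z=X$ if $\theta\le0$ and $Z=-Y$ otherwise. We may therefore assume that $w/2$ is not admissible. We will find x and y with

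$$y-x\ge2R,\qquad\mathbb P(X\le x)\ge\eta/2,\qquad\mathbb P(Y\ge y)\ge\eta/2.\tag{5.4}$$

Then $x\le-R$ or $y\ge R$, which gives the first alternative.

*Case 1: some i has $\mathbb P(\xi_i<-3dw)\ge2\eta$.* By (5.1), given this event, all the other $|\xi_j|$ are at most w with probability at least 1/2. Take $x=\theta-2dw$ and $y=\theta-dw$.

*Case 2: some i has $\mathbb P(\xi_i>3dw)\ge2\eta$.* Then $\mathbb P(\zeta_i>3dw)\ge\eta$. The same argument applied to the $\zeta_j$ gives (5.4) with $x=\theta+dw$ and $y=\theta+2dw$.

*Case 3: neither holds.* Let $\bar\xi_i,\bar\zeta_i$ be $\xi_i,\zeta_i$ clipped to $[-3dw,3dw]$. Clipping changes each variable with probability at most $5\eta$. Since $w/2$ is not admissible, for every $\kappa'$ there is an i such that

$$\mathbb P(|\xi_i-\kappa'u_i-t|>w/2)>\omega\quad\text{for all }t.$$

With $\bar\xi_i$ or $\bar\zeta_i$ in place of $\xi_i$, this probability is still at least $\omega-6\eta\ge\omega/2$. By Lemma 5.1, both $\bar X=\sum\bar\xi_i$ and $\bar Y=\sum\bar\zeta_i$ have variance at least $\gamma\omega w^2/8$. Each stays within $6d^2w$ of its mean, and closeness gives $|\mathbb E\bar X-\mathbb E\bar Y|\le6d^2w\eta\le\nu w$.

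Take $x=\theta+\mathbb E\bar X-\nu w$ and $y=\theta+\mathbb E\bar Y+\nu w$. Then $y-x\ge\nu w\ge2R$. By (5.3), both probabilities in (5.4) are at least $\nu-5d\eta\ge\eta/2$. QED

**Definition 5.3:** Let $g_0,\dots,g_m$ be increasing homeomorphisms of $\mathbb R$, and let $\sigma_i=\pm1$ be signs, not all equal. The associated *scaling order* on $\mathbb R^d$ has $z\preceq z'$ if, for some real τ,

$$g_i(z_i)+\sigma_i\tau\le g_i(z_i')\quad\text{for all }i.$$

The *height* of z is $h(z)=\sum z_i-L$.

The relation ⪯ is transitive and is implied by ≤. Eliminating τ shows that it is equivalent to

$$g_i(z_i)+g_j(z_j)\le g_i(z_i')+g_j(z_j')\quad\text{whenever }\sigma_i\ne\sigma_j.\tag{5.5}$$

The next lemma says that a fixed fraction of points can either be scaled to a lower height or be moved far with little gain in height.

**Lemma 5.4:** There are $\delta_2,C_2>0$ with the following property. Take any scaling order, any $\bar z\in\mathbb R^d$, any $R\ge d$, an integer $\ell\ge R$, and $M\ge C_2\ell^2$. Let $z=\bar z+Mu$. With probability at least $\delta_2$ there is $z'\succeq z$ with $\|z'-z\|\le2d\ell$ such that either

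(a) $h(z')\le h(z)-R$, or

(b) $h(z')\le h(z)+C_2R$ and $\|z'-z\|\ge\ell$.

**Proof:** For $\tau>0$ define

$$D_i^+(s)=g_i^{-1}(g_i(s)+\tau)-s,\qquad D_i^-(s)=s-g_i^{-1}(g_i(s)-\tau),$$

and abbreviate $D_i^\pm(z_i)$ to $D_i^\pm$. The *forward move* raises $z_i$ by $D_i^+$ if $\sigma_i=1$ and lowers it by $D_i^-$ if $\sigma_i=-1$. The *backward move* is the same with the signs $\sigma_i$ reversed. Both end at points $\succeq z$.

For $k\ge0$, the conditions $D_i^+(s)\ge k$ and $D_i^-(s+k)\ge k$ are both equivalent to $g_i(s+k)-g_i(s)\le\tau$. So the events $D_i^+\ge k$ and $D_i^-\ge k$ correspond to sets of values of $u_i$ that differ by a translation of $k/M$. The density of $u_i$ has bounded variation. Hence, uniformly over intervals J,

$$\big|\mathbb P(D_i^+\ge k,\ u_i\in J)-\mathbb P(D_i^-\ge k,\ u_i\in J)\big|=O(k/M).\tag{5.6}$$

We take $C_2$ large enough for each use of (5.6) below.

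Put $\alpha=1/(8d\beta)$, take $\eta,C_1$ from Lemma 5.2, and let $\varepsilon=\min(\eta,\alpha)/(8d)$. Choose τ to be the least number such that $\mathbb P(g_i(z_i+\ell)-g_i(z_i)\le\tau)\ge4\alpha$ for some i. Then

$$\mathbb P(D_i^+>\ell)\le4\alpha\ \text{ for all }i,\qquad\mathbb P(D_i^+\ge\ell)\ge4\alpha\ \text{ for some }i.\tag{5.7}$$

Suppose first that $\mathbb P(D_i^-\ge2d\ell)\ge\varepsilon$ for some i. By (5.1) and (5.7), given this event, $D_j^+\le\ell$ for all $j\ne i$ with probability at least 1/2. The move that lowers coordinate i then ends at a point $\le z'$, where $z_i'=z_i-2d\ell$ and $z_j'=z_j+\ell$ for $j\ne i$. This $z'$ satisfies (a).

Otherwise, (5.6) gives $\mathbb P(D_i^\pm\ge2d\ell)\le2\varepsilon$ for all i. Put $\hat D_i^\pm=\min(\lfloor D_i^\pm\rfloor,2d\ell)$, and define functions of $u_i$ by

$$(F_i,G_i)=\begin{cases}(\hat D_i^+,\ \hat D_i^-)&\text{if }\sigma_i=1,\\(-\hat D_i^-,\ -\hat D_i^+)&\text{if }\sigma_i=-1.\end{cases}$$

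Summing (5.6) over the $O(\ell)$ possible values shows that $F_i$ and $G_i$ are $O(\ell^2/M)$-close, and hence η-close.

Apply Lemma 5.2 with $2R$ in place of R. Use the forward move if $Z=X$ and the backward move if $Z=-Y$. Outside an event of probability at most $2d\varepsilon=\min(\eta,\alpha)/4$, this move has length less than $2d\ell$ and increases the height by at most $Z+d\le Z+R$.

The first alternative of (5.2) now gives (a) with probability at least $\eta/4$. For the second, (5.6) and (5.7) show that the move has length at least ℓ with probability at least $3\alpha$. So (b) holds with probability at least α, provided $C_2\ge2C_1+1$. QED

## 6. The Number of Columns That Survive Scaling

Assume (2.2). As in [4], we pass to exponential coordinates and a Poisson process. For each row, generate n independent standard exponential variables and arrange them in the order of that row. This gives independent points $s^1,\dots,s^n$ with independent exponential coordinates. By interpolation, $a_i^j=f_i(s_i^j)$ for increasing homeomorphisms $f_i$ of $\mathbb R$. The $f_i$ may depend on the whole sample, so we need estimates that hold for all scaling orders at once.

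Extend the sequence $s^j$ indefinitely. Let Π consist of its first $n'$ points, where $n'$ is an independent Poisson variable of mean $n/2$. Then Π is a Poisson process of intensity $\frac12e^{-h(s)}$ on the positive orthant, and $\mathbb P(n'>n)=e^{-\Omega(n)}$.

For r a power of 2, an *r-cube* is a set $Q=q+[0,r)^m$ with $q\in r\mathbb Z^m$. A point $s\in\mathbb R^d$ *lies over* Q if $(s_1,\dots,s_m)\in Q$. Define the integer point

$$z_Q=\big(\lceil L\rceil+r-\textstyle\sum q_i,\ q_1+r,\dots,q_m+r\big),$$

and let $\mathcal N(Q)$ be the set of points within distance $2dr$ of $z_Q$. Two facts follow directly:

- Every s over Q with $|h(s)|\le r$ lies in $\mathcal N(Q)$ and satisfies $s\le z_Q$.
- Every smaller cube $Q'\subset Q$ has $\|z_{Q'}-z_Q\|\le dr$, and so $\mathcal N(Q')\subset\mathcal N(Q)$.

Put $r^+=2^{2^{2^r}}$. A scaling order *kills* the r-cube Q if there is an integer point $z'\succeq z_Q$, with $\|z'-z_Q\|<r^+$, such that Π meets $z'+(0,1)^d$.

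**Lemma 6.1:** There is $\delta_3>0$ such that the following holds for large r. Let $Q^+$ be an $r^+$-cube with $\mathcal N(Q^+)$ in the positive orthant. With probability at least $1-e^{-r^+}$, every scaling order kills at least a fraction $\delta_3$ of the r-cubes in $Q^+$.

**Proof:** Set

$$R=2dr,\quad K=\lceil2\delta_2^{-1}e^{(C_2+1)R}\rceil,\quad\ell_k=(4d)^kR,\quad\Lambda=\ell_{K+1},\quad M=r^+/4.$$

Since $\ln\ln\Lambda=O(r)$, we have $\Lambda=(r^+)^{o(1)}$.

First fix a scaling order. Let $\bar z$ be the point of height R over the center of $Q^+$, and apply Lemma 5.4 with each of $\ell_1,\dots,\ell_K$. On average its conclusion holds for at least $\delta_2K$ of these lengths. So with probability at least $\delta_2/2$, the point $z=\bar z+Mu$ satisfies it for at least $\delta_2K/2\ge e^{(C_2+1)R}$ of them.

Consider such a z. If (a) ever occurs, we have a point $z'\succeq z$ of height at most 0. Otherwise we have at least $e^{(C_2+1)R}$ points $z'\succeq z$ of height at most $(C_2+1)R$. They are more than 1 apart, because $\ell_{k+1}=4d\ell_k$. In either case, rounding up gives distinct integer points $z'\succeq z$ with

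$$\sum e^{-h(z')}\ge e^{-d}.\tag{6.1}$$

Let Q be the r-cube containing $(z_1-r,\dots,z_m-r)$. Then $Q\subset Q^+$. Also $h(z)=2dr$ gives $z_Q\le z$ and $\|z-z_Q\|\le R$. So the points in (6.1) satisfy

$$z'\succeq z_Q,\qquad\|z'-z_Q\|\le\Lambda.\tag{6.2}$$

For any r-cube Q, call $z'+(0,1)^d$ a *target* of Q if $z'$ is an integer point satisfying (6.2). The density of $(z_1,\dots,z_m)$ is $O((r^+)^{-m})$. Hence a fixed fraction of the $N=(r^+/r)^m$ cubes in $Q^+$ arise in the way just described. By (6.1), each of these has a target occupied by Π with probability bounded below. Thus the number V of cubes with an occupied target has $\mathbb EV\ge2\delta_3N$ for some constant $\delta_3>0$. All V of these cubes are killed.

The variable V is a function of at most $N(3\Lambda)^d$ independent occupancy indicators, and each can change it by at most $(3\Lambda)^d$. McDiarmid's inequality [13] bounds the probability of a downward deviation t by $\exp(-2t^2/\sum b_i^2)$, where $b_i$ bounds the effect of variable i. Therefore

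$$\mathbb P(V<\delta_3N)\le\exp\big(-2\delta_3^2N(3\Lambda)^{-3d}\big)=\exp\big(-(r^+)^{m-o(1)}\big).\tag{6.3}$$

Now let the order vary. By (5.5), the targets are determined by the $\sigma_i$ and by the signs of $O((r^+)^4)$ linear forms. The variables of these forms are the $O(r^+)$ values of the $g_i$ at the relevant integers. A system of H linear forms in v variables has at most $(2H+1)^v$ sign patterns. So there are $\exp(O(r^+\ln r^+))$ possible systems of targets. Since $m\ge2$, a union bound with (6.3) finishes the proof. QED

We also need some estimates for ordinary dominance. They are of a standard kind [4,5], and we include the short proofs.

**Lemma 6.2:** Fix $p\ge1$. For a non-negative $q\in\mathbb Z^m$, let $U_q$ count the undominated columns with $s^j$ over $q+[0,1)^m$. Then $\mathbb EU_q^p=O(1)$ and $\mathbb EU^p=O(L^{mp})$, with constants depending on m and p. For $r\ge1$, the expected number of undominated columns with $|h(s^j)|>r$ is $O(L^me^{-r/2})$.

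**Proof:** List the points over $q+[0,1)^m$ or $q+[1,2)^m$ in decreasing order of coordinate 0. Independently, each is of the second kind with probability $1/(1+e^m)$. A point of the first kind listed after one of the second kind is dominated. So $U_q$ has a geometric tail, uniformly in q and n.

Some coordinate of the sample exceeds $(p+1)L$ with probability at most $dn^{-p}$. Minkowski's inequality over $q\in[0,(p+1)L]^m$ now bounds $\mathbb EU^p$.

Finally, $h(s^j)$ has density $(L+h)^me^{-h}/(m!\,n)$ for $h>-L$. A point of height h is undominated with probability $(1-e^{-h}/n)^{n-1}\le\exp(-e^{-h}/2)$. Integrate over $|h|>r$. QED

**Proof of Theorem 3.2:** Let $r_0$ be the power of 2 in $[\log^*n,2\log^*n)$, and put $r_{k+1}=r_k^+$. Let T be the last index with $r_T\le\sqrt L$. Each step increases $\log^*$ by 3, so $T\ge\frac14\log^*n$ for large n.

The *top cubes* are the $r_T$-cubes meeting $\{v\ge0:\sum v_i\le L+r_0\}$. Their total volume is $O(L^m)$, and every sample point of height at most $r_0$ lies over one of them. Call a top cube Q *regular* if $\mathcal N(Q)$ lies in the positive orthant and no $f_i(s_i)$ vanishes on it. Each $f_i$ has one zero. So the irregular top cubes lie in $2d$ slabs of width $O(r_T)$, and their total volume is $O(L^{m-1/2})$.

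For regular Q, let $\sigma_i$ be the sign of $f_i$ on $\mathcal N(Q)$. Call Q *mixed* if these signs are not all equal. All strictly positive columns are equivalent under scale dominance, and so are all strictly negative ones. Hence the points with $|h|\le r_0$ over regular unmixed cubes account for at most two classes.

For mixed Q, put $g_i=\sigma_i\ln|f_i|$ on the i-th side of $\mathcal N(Q)$, and extend it to an increasing homeomorphism of $\mathbb R$. Write $f(z)=(f_i(z_i))_i$. In the resulting scaling order, for $z,z'\in\mathcal N(Q)$,

$$z\preceq z'\iff e^\tau f(z)\le f(z')\ \text{ for some }\tau.$$

Suppose that $n'\le n$ and that this order kills an $r_k$-cube $Q'\subset Q$ with $k<T$. Let $s^j$ lie over $Q'$ with $|h(s^j)|\le r_0$. Then for some τ, some $z'$ and some column $a^l$,

$$e^\tau a^j\le e^\tau f(z_{Q'})\le f(z')<a^l,$$

where the last inequality is strict in every coordinate. If also $a^l\le ta^j$, then $e^\tau a^j<ta^j$, which is impossible for a column with entries of both signs. So $a^j$ is in no maximal class.

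Let $v_k$ be the total volume of those $r_k$-cubes in mixed top cubes that lie in no killed cube of side $r_k,\dots,r_{T-1}$. For $k\ge1$, let $v_k'$ be the total volume of those $r_k$-cubes in top cubes that satisfy the hypothesis of Lemma 6.1 but not its conclusion. Then

$$v_{k-1}\le(1-\delta_3)v_k+v_k',\qquad\mathbb Ev_k'=O(L^me^{-r_k}).$$

Let $\mathcal R$ be the union of the irregular top cubes and the cubes counted in $v_0$. For some $\delta>0$,

$$\mathbb E\operatorname{vol}\mathcal R=O(L^m)\big((1-\delta_3)^T+e^{-r_0}+L^{-1/2}\big)=O\big(L^m2^{-2\delta\log^*n}\big).$$

Every maximal class contains an undominated column. So when $n'\le n$,

$$S\le2+\#\{j:\ a^j\text{ undominated},\ |h(s^j)|>r_0\}+\sum_{q\in\mathcal R\cap\mathbb Z^m}U_q.$$

By Lemma 6.2, the middle term has mean $O(L^me^{-r_0/2})$. The set $\mathcal R$ is a union of unit cubes in $[0,2L]^m$. By the Cauchy–Schwarz inequality and Lemma 6.2, the last term has mean at most

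$$(\mathbb E\operatorname{vol}\mathcal R)^{1/2}\Big(\sum_{q\in[0,2L]^m\cap\mathbb Z^m}\mathbb EU_q^2\Big)^{1/2}=O\big(L^m2^{-\delta\log^*n}\big).$$

The event $n'>n$ contributes at most $ne^{-\Omega(n)}$. This proves (3.3), after decreasing δ if necessary. QED

## 7. Concluding Remarks

Theorem 3.1 applies to every deletion test that preserves the optimal value for all right-hand sides. For a column counted in Lemma 4.3, take $b=(a_1^j,\dots,a_m^j)$. The vector y in that proof shows that the j-th unit vector is then the unique optimal solution. A test that uses the particular b may delete more.

Our lower bounds concern the number of surviving columns and the basis count on which Blair's argument rests. We do not claim that a particular pivot rule visits that many bases. The upper bound in Corollary 3.3 does apply to the pivots of every non-cycling rule run after scale-dominated columns are deleted.

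The condition $m\ge2$ is needed in Theorem 3.1. For $m=1$, any two columns with the same sign pattern are comparable under scaling, so S is bounded.

Two questions remain. The constants multiplying $\log^*n$ in (3.2) and (3.3) do not match. We also do not know whether a single choice of densities can achieve $(\ln n)^m/2^{O(\log^*n)}$ for all large n.
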